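# Polynomial-Time Top-k Consistency of Linear Rankers on Independent or Smoothed Lists under Order Preserving Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suitable listwise losses are known to be consistent with the top-k true loss under order preserving noise, when scores may be chosen separately for every list. This paper asks when a single linear scoring function with nearly Bayes optimal top-k risk can be learned in polynomial time. We assume that the labels are order preserving along an unknown linear score. We also assume that the correct top-k prefix leads in probability by $\gamma$ on all but a small inverse polynomial fraction of the lists. This fraction does not depend on $\gamma$, so Massart and Tsybakov noise are both covered, and running times are polynomial in $1/\gamma$. Only the top $k$ positions of each label are observed. Under these assumptions we give polynomial-time algorithms in three settings: independent objects from any distribution on $b$-bit vectors; objects that are independent given a query, with Gaussian feature perturbations of inverse polynomial size $\sigma$; and arbitrarily dependent perturbed lists with $k\ge\max(2,1/\sigma)$. Statistical query lower bounds show that the last condition cannot be relaxed to $k\ge\sigma^{-1+c}$, and that order preservation cannot be dropped even for Gaussian objects.

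## 1 Introduction

Users of a ranking system mostly see the first few results. Xia, Liu and Li [25] therefore introduced the top-k true loss. They proved that suitably truncated listwise losses are consistent with it when the label distribution is *order preserving*, meaning that putting two objects in their correct order makes a label more probable.

Their analysis minimizes the surrogate risk list by list, whereas their experiments fit one linear scoring function to all lists. This difference matters. For lists of length two, the linear problem contains learning halfspaces with Massart noise. There, minimizing a convex surrogate can fail [1, 7], and approaching the Bayes risk is impossible in polynomial time if Learning with Errors is subexponentially hard [9]. The question behind [25] is thus left open: when is top-k consistency attainable by an efficient method?

Earlier efficient methods restrict the feature distribution or give up Bayes optimality. Fotakis et al. [13] learn linear label rankings with bounded noise under Gaussian features. Ge et al. [14] learn linear utilities from comparisons under density and tail conditions, using the halfspace algorithm of [8]. For general distributions, the algorithm of [7] attains the largest noise rate rather than the Bayes risk.

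We prove the following results, where $\varepsilon$ is the excess top-k risk. The algorithms assume order preservation along a linear score, and a margin $\gamma$ outside an inverse polynomial fraction of lists that does not depend on $\gamma$.

- If the $n$ objects of a list are drawn independently from **any** distribution on $d$-dimensional $b$-bit vectors, time $\mathrm{poly}(n,d,b,1/\gamma,1/\varepsilon)$ suffices for every $k$, including winner-only feedback (Theorem 13).
- If every query has its own object distribution on the unit ball and the features are perturbed at scale $\sigma$, time $\mathrm{poly}(n,d,1/\sigma,1/\gamma,1/\varepsilon)$ suffices for every $k$ (Theorem 15).
- For arbitrarily dependent perturbed lists, the same time suffices when $k\ge\max(2,1/\sigma)$. No polynomial statistical query algorithm exists for $k\le\sigma^{-1+c}$ with $c>0$ fixed (Theorems 15 and 17).
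- Without order preservation, no polynomial statistical query algorithm exists for any $n\ge3$, even with Gaussian objects, a linear Bayes ranker and a margin (Theorem 18).

Two difficulties arise. Top-k labels can be nearly silent about most pairs of objects. Also, a method that resolves a margin $\gamma$ tends to examine sets of pairs whose probability shrinks with $\gamma$, and these may be the very pairs that have no margin. We handle the first difficulty by running a perceptron on equilibria of zero-sum games. We handle the second by constructing labels whose strength does not depend on $\gamma$.

The proofs borrow outlier removal [2], localized perceptron updates [1, 10], maximal lotteries [12], martingale boosting [18, 19], and the correction loop of multicalibration [15]. An inverse-margin weight similar to ours appears in [4].

Section 2 recalls the top-k framework, and Section 3 defines the linear problem. Section 4 presents the algorithms, Section 5 gives the lower bounds, and Section 6 concludes.

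## 2 Top-k ranking framework

We recall the setting of [25]. An example consists of a list $\mathbf x=(x_1,\dots,x_n)$, with $n\ge2$, and a permutation $y$. A *prefix* is a sequence $a$ of $k$ distinct indices. We write $p_a$ for the conditional probability, given $\mathbf x$, that $y$ begins with $a$.

The top-k risk $R_k$ of a ranker is the probability that its prefix differs from that of $y$. The Bayes risk $R_k^*$ is attained by maximizing $p_a$ on every list. We write $R_k(w)$ for the risk of sorting by $w\cdot x$.

## 3 Linear ranking framework

We state the assumptions on the labels and then extract pairwise information from them.

### 3.1 Linear ranking problem

Let $t(x)=w^*\cdot x$ be unknown. We say that $i$ *precedes* $j$ in $a$ if $i$ occurs in $a$ and $j$ does not occur earlier. Let $a^{ij}$ be $a$ with the names $i$ and $j$ exchanged. A prefix is *sorted* if it begins some ordering of the list by nonincreasing $t$.

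**Definition 1.** *The labels are order preserving along $t$ if $p_a\ge p_{a^{ij}}$ whenever $t(x_i)\ge t(x_j)$ and $i$ precedes $j$ in $a$.*

**Definition 2.** *The margin $\Gamma(\mathbf x)$ is the minimum of $p_a-p_{a'}$ over sorted $a$ and unsorted $a'$, or $1$ if all prefixes are sorted. The labels have a $(\gamma,\zeta)$-margin if $P(\Gamma<\gamma)\le\zeta$.*

Definition 1 is the condition of [25] with weak inequalities, imposed on all pairs in the order given by $t$. For $k=1$ it is the rank order property of Manski [20]. The noise may otherwise depend arbitrarily on the whole list.

Massart noise is the case $\zeta=0$. Under Tsybakov noise, $P(\Gamma<s)\le As^\alpha$, any $\zeta$ is achieved with $\gamma=(\zeta/A)^{1/\alpha}$. Our running times are then polynomial for fixed $A$ and $\alpha$.

### 3.2 From lists to pairs

Call an object a *contender* if at most $k-1$ objects of its list have a strictly larger score. Choose an ordered pair $(i,j)$ of distinct positions uniformly at random. Put $Y=1$ if $i$ precedes $j$ in the observed prefix, $Y=-1$ if $j$ precedes $i$, and $Y=0$ otherwise.

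**Proposition 3.** *Suppose that the labels are order preserving along $t$.*

1. *Every sorted prefix maximizes $p_a$.*
2. *$E[Y\mid\mathbf x,i,j]$ is zero if $t(x_i)=t(x_j)$. If $t(x_i)>t(x_j)$, it is nonnegative, and it is at least $\Gamma(\mathbf x)$ when $x_i$ is a contender.*
3. *If $w\cdot x_i>w\cdot x_j$ whenever $x_i$ is a contender and $t(x_i)>t(x_j)$, then $w$ gives a sorted prefix.*

*Proof.* As in [25], any prefix can be turned into a given sorted prefix by correcting its positions from left to right. No such exchange lowers the probability, which proves (1).

The expectation in (2) is the sum of $p_a-p_{a^{ij}}$ over prefixes in which $i$ precedes $j$. This gives the statements about its sign. If $x_i$ is a contender and $t(x_i)>t(x_j)$, some sorted $a$ contains $i$, and then $a^{ij}$ is unsorted. That term is at least $\Gamma$.

In (3), $w$ puts the contenders first, in a correct order, and there are at least $k$ of them. □

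## 4 Theoretical analysis

We first construct labels whose strength does not depend on $\gamma$. We then treat independent objects, and finally dependent lists.

Every estimate below uses a fresh sample of polynomial size. It is accurate to the stated inverse polynomial tolerance with high probability, by Hoeffding's inequality and standard uniform convergence bounds. We analyze an ideal run in which inaccurate samples are redrawn. It agrees with the real run except with any prescribed inverse polynomial probability, and the real run is stopped if it exceeds its time bound. We write $c_+=\max(c,0)$ and $c_-=\max(-c,0)$.

### 4.1 Amplifying the labels

Consider a random $(\omega,Y)$ with $|Y|\le1$, and let $m=E[Y\mid\omega]$. Here $\omega$ contains an observed pair with difference $z$, and possibly further data.

A *probe* consists of an efficiently computable weight $\rho\in[0,1]$ on pairs and a Euclidean norm in which $\|z\|\le2$ wherever $\rho>0$. Let $\Pi$ be any polynomial-time procedure that receives a function $f$ from pairs to $[-1,1]$ and produces a list of probes.

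**Proposition 4.** *With overhead polynomial in $1/\gamma$ and $1/\delta$, one can find $f$ and a run of $\Pi$ on $f$ with the following property. For every probe of the run, and every $s=\langle v,z\rangle$ with $\|v\|\le1$ and $ms\ge0$ wherever $\rho>0$,*

$$E[\rho fs]\ \ge\ \tfrac1{16}E\big[\rho s^2\mathbf 1\{|m|\ge\gamma\}\big]-\delta. \tag{1}$$

*If $(x,x',Y)$ and $(x',x,-Y)$ have the same law, $f$ can be taken skew, that is, $f(x,x')=-f(x',x)$. If $m$ vanishes on the probes produced from $f=0$, the output is $f=0$.*

*Proof.* Maintain a function $h$, initially zero, and run $\Pi$ on $f=h/(|h|+\gamma)$. For each probe define

$$\Psi=\frac{\gamma\rho}{|h|+\gamma}\Big(z,\ \tfrac14f\,z\otimes z\Big),\qquad\|\Psi\|\le3.$$

Estimate $E[(Y-h)\Psi]$ by a vector $e$, within $\gamma\delta/12$.

If some $\|e\|\ge\gamma\delta/3$, add $\langle e,\Psi\rangle/9$ to $h$ and start again. This lowers $E(Y-h)^2$ by at least

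$$\tfrac29\cdot\tfrac34\|e\|^2-\tfrac19\|e\|^2=\tfrac1{18}\|e\|^2.$$

Hence there are $O((\gamma\delta)^{-2})$ restarts. In the skew case, add the skew part of the update, which has the same correlation with $Y-h$ and the same bound. Rounding the updates to a fixed, sufficiently fine grid preserves half of this progress and keeps bit lengths polynomial. If $m$ vanishes on the first probes, no update occurs.

At termination, pair $E[(Y-h)\Psi]$ with $(v,-v\otimes v)$. This gives $|E[(m-h)F]|\le\delta$ for $F=\rho s(1-fs/4)/(|h|+\gamma)$. Since $ms\ge0$ and $1-fs/4\ge1/2$, we obtain

$$E[\rho fs]\ge E\Big[\rho\Big(\frac{f^2s^2}4+\frac{|m||s|}{2(|h|+\gamma)}\Big)\Big]-\delta.$$

If $|h|\ge\gamma$, the first term in parentheses is at least $s^2/16$. If $|h|<\gamma\le|m|$, the second is at least $|s|/4\ge s^2/8$. □

The constant in (1) does not involve $\gamma$. Thus the sizes of the regions that we examine can be chosen independently of $\gamma$.

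### 4.2 Consistency for independent objects

In this subsection the objects are i.i.d., as in [6], from an unknown distribution $D$ on integer vectors in $[-2^b,2^b]^d$. The random pair $(x,x')$ has law $D\times D$. By Proposition 3, $m(x,x')=E[Y\mid x,x']$ is skew, vanishes on ties, and satisfies $m(x,x')(t(x)-t(x'))\ge0$.

**Definition 5.** *For a known $u>0$, let $U=U_u=\{x:D(t>t(x))\le u\}$. A pair is dead if it meets $U$, has unequal scores, and has $|m|<\gamma$. A threshold $\theta$ is relevant if $\{t\ge\theta\}\subseteq U$.*

A positive quantity is called *moderate* if it and its inverse are polynomially bounded in $d$, $b$ and the inverse accuracy parameters, **with no dependence on $\gamma$**. Through Theorem 12, we assume that the probability of a dead pair is below a suitable moderate bound. Running times may also be polynomial in $1/\gamma$.

Each object carries its own independent random numbers, so regions may be randomized. By rejection sampling, labeled pairs can be drawn from the product of any two computable regions of moderate mass.

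We begin with a form of outlier removal [2].

**Proposition 6.** *There is $\kappa=1/\mathrm{poly}(d,b)$ with the following property. From samples of any random integer vector $z$ of dimension at most $d+1$, with entries bounded by $2^{b+1}$, one can efficiently find a subspace $V$ and a Euclidean norm on $V$ whose unit ball $\mathcal E$ satisfies*

$$P(z\in\mathcal E)\ge\tfrac14,\qquad E[\langle v,z\rangle^2\mid z\in\mathcal E]\ge\kappa\|v\|^2\quad(v\in V). \tag{2}$$

*Proof.* Draw $N\ge4(d+1)$ points. Put $\Theta=N(d+1)4^{b+1}$ and $L=4(d+1)^2\lceil\ln\Theta\rceil$. Let $M=\sum zz^{\mathsf T}$ over the remaining points. Delete points one at a time as long as some point has leverage $z^{\mathsf T}M^+z>L/N$.

The product of the nonzero eigenvalues of $M$ is an integer between $1$ and $\Theta^{d+1}$. A deletion either lowers the rank or multiplies this product by one minus the leverage. So there are at most $(d+1)+(d+1)^2(N/L)\ln\Theta\le N/2$ deletions.

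On the range of the final $M$, set $\|z\|^2=(N/L)z^{\mathsf T}M^+z$. The empirical mass of $\mathcal E$ is at least $1/2$. For unit $v$, the empirical mean of $\langle v,z\rangle^2\mathbf 1_{\mathcal E}$ is at least $1/L$.

The sets $\mathcal E\cap\{\langle v,z\rangle^2>c\}$, over all choices, have VC dimension $O(d^2)$. For a suitable $N=\mathrm{poly}(d,b)$, the true values are therefore at least $0.4$ and $0.9/L$ with probability at least $1/2$. Check the mass and the second moment matrix on a fresh sample, and repeat until (2) is confirmed with $\kappa=1/(2L)$. □

A majority vote between two regions can be overturned by a $\gamma$ fraction of the pairs. The following vote tolerates a moderate fraction.

**Proposition 7.** *For regions $C,C'$ of moderate mass, one can efficiently compute $\mathrm{Vote}(C,C')\in\{-1,0,1\}$. If all but a $\kappa/1000$ fraction of $C\times C'$ has $m\ge\gamma$, has $m\le-\gamma$, or is tied, the vote is $1$, $-1$ or $0$, respectively.*

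*Proof.* Apply Proposition 4 on $C\times C'$, with $\delta=\kappa/1600$ and the following $\Pi$. Choose a set of relative mass at least $1/4$ among

$$\{f\ge\kappa/20\},\qquad\{f\le-\kappa/20\},\qquad\{|f|<\kappa/20\}.$$

Apply Proposition 6 to $z=x-x'$ on this set. The indicator of the resulting set $Z$, with its norm, is the probe. The vote is $1$, $-1$ or $0$ according to the set chosen in the last run.

At most a $0.016\kappa$ fraction of $Z$ is exceptional. In the first case, let $s$ be the multiple of $w^*\cdot z$ given by a unit vector of $V$. Then (1) and (2) give $E[fs\mid Z]>\kappa/20$. This rules out the third set. It also rules out the second, on which $E[fs\mid Z]\le0.016\kappa$. The second case is symmetric.

In the tied case, (2) forces $w^*\cdot z$ to vanish on $V$. Hence $m=0$ on $Z$, the output is $f=0$, and the vote is $0$. □

Our next goal is to find, inside any region, two sets of which one lies below the other. Apply Proposition 6 to $\hat x=(1,x)$ on the region, and let $\mu$ be $D$ conditioned on the part retained. Affine functions $\ell$ now have a Euclidean norm, and under $\mu$,

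$$|\ell|\le\|\ell\|,\qquad E\ell^2\ge\kappa\|\ell\|^2,\qquad E|\ell|\ge\kappa\|\ell\|.$$

In Propositions 8–10, expectations and densities refer to $\mu$. For a skew $f$ with $|f|\le1$, write

$$[\psi,\psi']=E[f(x,x')\psi(x)\psi'(x')].$$

**Proposition 8.** *Given $f$, a partition $S_1,\dots,S_K$ and $\tau\in(0,1)$, put $r=\tau/(3K)$, $G=4/\kappa$ and $\delta=r^3/(7G)$. One can efficiently find a probability density $\alpha\le G/r$, given up to normalization, such that*

$$\sum_j\big|[\alpha,\alpha\mathbf 1_{S_j}]\big|\le\tau,\qquad[\alpha,\ell\mathbf 1_W]\le\tau \tag{3}$$

*for every union $W$ of cells and every affine $\ell$ with $|\ell|\le2$ and $E\ell_-\le\delta$.*

*Proof.* Take a sample that estimates $E|\ell|$, $E\ell_-$, $E[\ell\mathbf 1_{S_j}]$ and $[\ell\mathbf 1_{S_j},\ell'\mathbf 1_{S_{j'}}]$ within $\delta$, uniformly over $\|\ell\|,\|\ell'\|\le G$. Use each sampled pair in both orders, so that the empirical bracket is skew. Let

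$$\Lambda=\{\ell:\hat E|\ell|\le3,\ \hat E\ell_-\le2\delta\}.$$

Since $E|\ell|\ge\kappa\|\ell\|$, this polytope lies in the ball of radius $G$. It contains every $\ell$ in the statement.

Call $\ell\mathbf 1_{S_j}$ *admissible* if $\ell\in\Lambda$ and $\hat E[\ell\mathbf 1_{S_j}]\ge2r$. The indicator of the empirically heaviest cell is admissible. Consider the zero-sum game with the empirical bracket as payoff, played on the convex hull of the admissible functions. It is symmetric, so its value is zero, and it is solved by a linear program of polynomial size.

We obtain a convex combination $\psi=\sum_j\lambda_j\psi_j$, with $\psi_j$ admissible on $S_j$, whose empirical bracket with every admissible function is nonpositive. Its bracket with itself is zero. Hence its empirical bracket with $\psi_j$ is zero whenever $\lambda_j>0$.

Let $\alpha=\psi_+/E\psi_+$. We have $E\psi_+\ge r$, and the negative parts of $\psi$ and of each $\psi_j$ have mean at most $3\delta$. Therefore $|[\psi_+,(\psi_j)_+]|\le7G\delta=r^3$ when $\lambda_j>0$. This gives the first inequality.

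Similarly, $[\alpha,\psi']\le4G\delta/r\le r$ for admissible $\psi'$. If $\ell\in\Lambda$ and $\ell\mathbf 1_{S_j}$ is not admissible, then $E|\ell\mathbf 1_{S_j}|\le2r+7\delta\le3r$. Summing over cells gives the second inequality. □

The density $\alpha$ is a losing version of a maximal lottery [12]. We now make it narrow in score wherever it meets $U$.

If $t$ is not constant under $\mu$, shift and positively rescale it to an affine function $\varphi$ of norm one that is orthogonal to the constants. Then

$$|\varphi|\le1,\qquad E(\varphi-\theta)^2\ge\kappa\quad\text{for every }\theta. \tag{4}$$

Otherwise put $\varphi=0$. Let $s=\varphi(x)-\varphi(x')$. Let $s_U=s$ on pairs that meet $U$, and $s_U=0$ elsewhere. Define $Q(\alpha)=E[\alpha(x)\alpha(x')s_U^2]$ and $\mu_S=\mathbf 1_S/\mu(S)$.

**Proposition 9.** *Given $\tau,\eta\in(0,1)$ and a sign $\pm$, one can efficiently find a skew $f$, a partition into slabs, and a moderately bounded density $\alpha$ with the following properties. Here $\delta$ is moderate, is fixed in advance, and satisfies $\delta\max\alpha\le\tau$.*

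1. *$\pm[\alpha,\ell\mathbf 1_W]\le\tau$ for every union $W$ of slabs and every affine $\ell$ with $|\ell|\le2$ and $E\ell_-\le\delta$.*
2. *$E[\alpha(x)\mathbf 1_W(x')\mathbf 1_J\,(fs-s_U^2/16)]\ge-\tau$ for every such $W$, both for $J=\{f<0\}$ and for $J=\{f\ge0\}$.*
3. *With probability at least $1-\eta/2$, we have $Q(\alpha)+\sum_S\mu(S)Q(\mu_S)\le\tau$.*

*Proof.* Let $T=\lceil(400/(\tau\eta))^2\rceil$ and $K=10T+1$. We describe a procedure $\Pi$ for a given skew $f$.

A vector $v$ with $\|v\|\le5T$ defines $K$ slabs $S_j=\{j\le\langle v,\hat x\rangle<j+1\}$. Let $\alpha_v$ come from Proposition 8, applied to $\pm f$ with tolerance $1/(12T)$. This also fixes $\delta$. Using estimated masses, retain slabs of mass at least $1/(KT)$, discarding total mass at most $3/T$. Define

$$g(\alpha)=E[f\,\alpha(x)\alpha(x')(\hat x-\hat x')],\qquad H(v)=g(\alpha_v)+\sum_{S\text{ retained}}\mu(S)g(\mu_S).$$

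Then $\|H(v)\|\le4$. Each slab has width one, so $\langle v,g(\mu_S)\rangle\le1$. Splitting $\langle v,\hat x\rangle$ into integer and fractional parts and using (3),

$$\langle v,g(\alpha_v)\rangle\le2\sum_jj\,[\alpha_v\mathbf 1_{S_j},\alpha_v]+1\le2.$$

Start from $v_0=0$. Obtain $v_{i+1}$ by adding to $v_i$ an estimate of $H(v_i)$ that is accurate within $1/T$. Then $\|v_i\|\le5T$ for $i\le T$, and

$$\|v_{i+1}\|^2\le\|v_i\|^2+2(3+5)+25.$$

Writing $\varphi=\langle v^*,\hat x\rangle$, we get

$$\sum_{i<T}\langle v^*,H(v_i)\rangle\le\sqrt{41T}+1\le8\sqrt T. \tag{5}$$

For every iterate, $\Pi$ outputs as probes moderate multiples of $\alpha_{v_i}(x)\alpha_{v_i}(x')$, of $\mathbf 1_S(x)\mathbf 1_S(x')$, and of $\alpha_{v_i}(x)\mathbf 1_S(x')\mathbf 1_J$. Apply Proposition 4 to $\Pi$.

Outside the dead pairs, $s^2\mathbf 1\{|m|\ge\gamma\}\ge s_U^2$. All densities involved are moderately bounded. So a moderate tolerance in (1), and a moderate bound on the dead pairs, give property 2 for every iterate. They also give $\langle v^*,g(\alpha)\rangle\ge Q(\alpha)/16-1/T$ for every density $\alpha$ occurring in $H(v_i)$.

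By (5), the quantity in property 3 has average at most $16(8/\sqrt T+2/T)+12/T\le\tau\eta/2$ over the iterates. Output a uniformly random iterate of the last run and use Markov's inequality. Property 1 follows from (3). □

**Proposition 10.** *Given $r_0,\eta\in(0,1/2]$, there is a moderate $a$ with the following property. In any computable region of mass at least $r_0$, one can efficiently find disjoint regions $A,B$ with masses in $[(1-\eta)a,a]$ such that, with probability at least $1-\eta$,*

$$\min\{D(t\ge\theta\mid A),\ D(t<\theta\mid B)\}\le\eta\quad\text{for every relevant }\theta. \tag{6}$$

*Proof.* Apply Proposition 9 with sign $+$ and $\tau_1=\eta^3\kappa^2/40000$, obtaining $\alpha$ and $\delta_1$. Put

$$\Delta=\delta_1/5,\qquad\xi=\Delta^3/1000,\qquad\tau_2=\eta\xi\Delta^3/2.$$

Apply it again with sign $-$ and tolerance $\tau_2$, obtaining $\beta$. Both densities are moderately bounded. Random thinning therefore gives disjoint regions $A,B$ of the required masses, with conditional densities $\alpha,\beta$.

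If $t$ is constant under $\mu$, (6) is immediate. Otherwise measure thresholds on the scale of $\varphi$, and suppose that property 3 holds in both runs. Assume for contradiction that a relevant $\theta$ has

$$\alpha(\varphi\ge\theta)>\eta,\qquad\beta(\varphi<\theta)>\eta.$$

In particular, $|\theta|\le1$.

*Case 1: $E(\varphi-\theta)_+\le\delta_1$.* We use the first run. The bound on $Q(\alpha)$ gives $E[\alpha(\theta-\varphi)_+^2]\le\tau_1/\eta$. Also $E[\alpha(\varphi-\theta)_+]\le\delta_1\max\alpha\le\tau_1$. Thus $E[\alpha|\theta-\varphi|]\le2\sqrt{\tau_1/\eta}$.

By (4), $E(\theta-\varphi)_+^2\ge\kappa-2\delta_1\ge\kappa/2$, and so $E[\alpha(x)s_U^2]\ge\eta\kappa/2$. Since $\theta-\varphi(x')=s+\theta-\varphi(x)$, property 2 gives

$$[\alpha,\theta-\varphi]\ge\frac{\eta\kappa}{32}-2\tau_1-2\sqrt{\tau_1/\eta}>\tau_1.$$

This contradicts property 1 for $\ell=\theta-\varphi$.

*Case 2: $E(\varphi-\theta)_+>5\Delta$.* We use the second run. Here $\mu(\varphi\ge\theta+3\Delta)\ge\Delta$. The bound on $Q(\beta)$ gives $\beta(\varphi\ge\theta+\Delta)\le\tau_2/(\eta\Delta^2)\le\xi$.

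Let $W$ be the union of the slabs in which at most a $\xi$ fraction has $\varphi<\theta+2\Delta$. Every other slab satisfies

$$\mu(S)Q(\mu_S)\ge\xi\Delta^2\,\mu(S\cap\{\varphi\ge\theta+3\Delta\}).$$

Hence $\mu(W)\ge\Delta-\tau_2/(\xi\Delta^2)\ge\Delta/2$.

Draw $x$ from $\beta$ and $x'$ from $\mu_W$. Except with probability $2\xi$, we have $s_U=s\in[-2,-\Delta]$. Let $c=1/2$ on $\{f<0\}$ and $c=1/\Delta$ on $\{f\ge0\}$. Then $-f\ge cfs$ on these pairs, and $-f\ge cfs-3/\Delta$ on all pairs. Property 2 yields

$$-[\beta,\mu_W]\ge\frac{\Delta^2}{64}-\frac{3\tau_2}{\Delta^2}-\frac{6\xi}\Delta\ge\frac{\Delta^2}{128}.$$

Thus $-[\beta,\mathbf 1_W]\ge\Delta^3/256>\tau_2$, which contradicts property 1 for $\ell=1$. □

Statement (6) no longer refers to the scale of the scores. This allows us to apply martingale boosting [18, 19]. For a partition, define

$$I_\theta=\sum_CD(C)\,D(t\ge\theta\mid C)\,D(t<\theta\mid C).$$

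**Proposition 11.** *For an integer $H\ge2$, one can efficiently find a random partition into $\mathrm{poly}(d,b,H)$ cells with $EI_\theta\le8/\sqrt H$ for every relevant $\theta$.*

*Proof.* Put $\eta=1/H$ and $r_0=1/(9H^2)$. Give every object the level $F_0=0$.

In round $h$, repeatedly remove pairs $(A,B)$ from each level set of $F_{h-1}$ by Proposition 10, until estimates show that at most $3r_0$ of its mass remains. Raise the level by one on every $B$, and lower it by one on every $A$. The removed sets, together with one leftover cell of mass at most $1/H$, form the partition of this round. A round makes at most $1/a$ calls.

The two sets of a call have the same old level, and their masses differ by at most $\eta a$. Hence $\int F_h^2\,dD\le\int F_{h-1}^2\,dD+2H\eta+1$. It follows that $\int F_H^2\,dD\le3H$.

Fix a relevant $\theta$. For one call, let $p=D(t\ge\theta\mid A)$ and $q=D(t\ge\theta\mid B)$. If (6) holds, then $p\le\eta$ or $q\ge1-\eta$. In either case,

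$$q-p\ge p(1-p)+q(1-q)-2\eta.$$

The call changes $\int_{t\ge\theta}F\,dD$ by $D(B)q-D(A)p$. This is at least the contribution of $A$ and $B$ to $I_\theta$, minus $3\eta a$. If (6) fails, which has conditional probability at most $\eta$, the deficit is at most $2a$.

The expected increase in one round is therefore at least $EI_\theta-6/H$. The total increase over $H$ rounds is at most $\sqrt{3H}$. The partition of a uniformly random round thus has $EI_\theta\le(\sqrt{3H}+6)/H\le8/\sqrt H$. □

We can now recover the order at the top.

**Theorem 12.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon<\min(u,1/2)$ and dead pairs have probability at most $(\varepsilon/(db))^C$, then in time $\mathrm{poly}(d,b,1/\gamma,1/\varepsilon)$ one can find $w$ such that*

$$E\,P\big(x\in U_{u-\varepsilon},\ t(x)>t(x'),\ w\cdot x\le w\cdot x'\big)\le5\varepsilon.$$

*Proof.* As $w$ varies, these error sets have VC dimension at most $d$. By the $\varepsilon$-net theorem [3], $N=O((d/\varepsilon)\log(1/\varepsilon))$ random pairs meet every such set of mass above $\varepsilon$, with probability at least $1-\varepsilon$. Put $\Delta=\varepsilon/(5N)$.

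For the analysis, greedily divide the score values in $U$ into at most $3/\Delta$ consecutive *bands*. Each band is a single value or has mass at most $\Delta$. The complement of $U$ is one further, lowest band.

Take the partition of Proposition 11, and let $K$ be its number of cells. Let $e(x)$ be the fraction of the cell of $x$ that lies outside the band of $x$. The mean of $e$ is at most $2\sum_\theta I_\theta$, summed over the lower ends of the bands in $U$.

Call $x$ *good* if $e(x)\le\kappa/4000$ and its cell has mass at least $\Delta/(2K)$. For a moderate $H$, Markov's inequality shows that good objects have mass at least $1-\Delta$, with probability at least $1-\varepsilon$. Assume this event.

Compute the votes between cells, skipping only cells whose estimated mass shows that they are lighter than $\Delta/(2K)$. Write $x\succ x'$ if the vote between their cells is $1$. By the bound on dead pairs, these make up at most a $\kappa/2000$ fraction of the product of any two cells containing good objects. For good $x,x'$, Proposition 7 gives two facts:

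- If $x$ is in a higher band, then $x\succ x'$ and $x'\not\succ x$.
- If both lie in one single-valued band of $U$, neither relation holds.

Estimate $D\{x':x'\succ x\}$ within $\Delta$, and *flag* $x$ if the estimate is at most $u-2\Delta$. If some $x$ in the support lies outside $U$, then $D(U)>u$. For a good such $x$ the true mass exceeds $u-\Delta$, so $x$ is not flagged. For a good $x\in U_{u-5\Delta}$ the true mass is at most $u-3\Delta$, so $x$ is flagged.

Draw $N$ fresh pairs. With probability at least $1-3\Delta N\ge1-\varepsilon$, all their objects are good and no pair lies within one multi-valued band of $U$. *Select* the pairs for which $x$ is flagged and $x\succ x'$. Every selected pair has $t(x)>t(x')$. Every drawn pair with $x\in U_{u-\varepsilon}$ and $t(x)>t(x')$ is selected.

Solve the linear program $w\cdot(x-x')\ge1$ over the selected pairs. A multiple of $w^*$ is feasible. The error set of any solution misses the sample, so its mass is at most $\varepsilon$. The three failure events above and the event of an inaccurate estimate contribute at most $4\varepsilon$. □

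We arrive at the main theorem.

**Theorem 13.** *There is an absolute constant $C$ with the following property. Let $1\le k\le n$ and $\varepsilon\in(0,1/2)$. Let the objects be i.i.d. from any distribution on integer vectors in $[-2^b,2^b]^d$. Suppose that the labels are order preserving along a linear score and have a $(\gamma,\zeta)$-margin with $\zeta\le(\varepsilon/(ndb))^C$. Then an algorithm that sees only the top $k$ positions of each label finds, with time and sample size $\mathrm{poly}(n,d,b,1/\gamma,1/\varepsilon)$, a vector $w$ such that*

$$ER_k(w)\le R_k^*+\varepsilon.$$

*Proof.* Put $\varepsilon_1=\varepsilon/(8n^2)$ and $\pi(u)=P(\mathrm{Bin}(n-2,u)\le k-1)$.

If $k\le n-2$, the function $\pi$ is $n$-Lipschitz and decreases from $1$ to $0$. Choose $u$ with $n\varepsilon_1\le\pi(u)\le2n\varepsilon_1$. Then $u>\varepsilon_1$ and $\pi(u-\varepsilon_1)\le3n\varepsilon_1$. So a list has a contender outside $U_{u-\varepsilon_1}$ with probability at most $3n^2\varepsilon_1$. If $k\ge n-1$, take $u=2$ and read $\pi(u)$ as $1$; there are then no such contenders.

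Let $x\in U_u$ and $t(x)>t(x')$. Given this pair, $x$ is a contender with probability at least $\pi(u)$. By Proposition 3,

$$m(x,x')\ge\gamma\big(\pi(u)-P(\Gamma<\gamma\mid x,x')\big).$$

Use $\gamma n\varepsilon_1/2$ as the pairwise margin. By Markov's inequality, dead pairs have probability at most $2\zeta/(n\varepsilon_1)$, so Theorem 12 applies with accuracy $\varepsilon_1$. A union bound and Proposition 3 bound the expected excess risk by $3n^2\varepsilon_1+5n^2\varepsilon_1=\varepsilon$. □

### 4.3 Consistency for dependent lists

In retrieval, the objects of a list depend on a query [5]. Theorem 13 cannot extend to this setting without a further assumption. Turn a Massart halfspace example $(z,\ell)$ into a query whose two objects are uniform on $\{0,z\}$. Let $\ell$ decide between unequal objects, and a fair coin between equal ones. Excess ranking risk $\varepsilon$ then gives excess classification risk $2\varepsilon$, so the hardness result of [9] applies.

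We show that a small perturbation removes this obstacle. Call the lists *$\sigma$-smoothed* if $x_i=\bar x_i+\sigma g_i$, where $\sigma\le1$, the base points $\bar x_i$ lie in the unit ball, and the $g_i$ are independent standard Gaussian vectors. The assumptions on the labels refer to the perturbed list. We take $d\ge2$ and $\|w^*\|=1$, count real arithmetic operations, and consider two cases:

- **(Q)** The base points are i.i.d. given a query, which need not be observed, and $k\ge1$.
- **(A)** The base list has an arbitrary distribution, and $k\ge2$.

**Proposition 14.** *Let $z$ be the difference of the random pair. For every unit $v$ and $0<\lambda\le\sigma$,*

$$P(|v\cdot z|\le\lambda\text{ and the pair contains a contender})\ge c_0\lambda,$$

*where $1/c_0=\mathrm{poly}(n)$ in case (Q), and $1/c_0=\mathrm{poly}(n)\,e^{O(1/(k\sigma)^2)}$ in case (A).*

*Proof.* Let $R=\sqrt{2\ln(20n)}$, so that $P(|v\cdot g_i|>R)\le1/(10n)$.

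In case (Q), fix the query and let $U_q$ be the top $1/n$ of its perturbed object distribution. The part of $U_q$ with $|v\cdot x|\le1+R$ has mass at least $1/(2n)$. Cover this range by at most $(2R+3)/\lambda$ intervals of length $\lambda$. By the Cauchy–Schwarz inequality, both objects lie in $U_q$ and in the same interval with probability at least $\lambda/(4n^2(2R+3))$. Independently, all other objects miss $U_q$ with probability at least $1/3$.

In case (A), put $a=2(1/\sigma+R)/(k-1)$. With probability at least $0.9$, the scores are distinct and all $|v\cdot g_i|\le R$. Two of the $k$ contenders are then within $a\sigma$ of each other in direction $v$. Hence some fixed positions $i,j$ play this role with probability at least $0.9/n^2$.

Condition on everything except $\xi=v\cdot g_j$, and suppose that this event holds for some value of $\xi$. At most $k-2$ objects other than $x_j$ outscore $x_i$, so $x_i$ is a contender for every value of $\xi$. Moreover, $|v\cdot(x_i-x_j)|\le\lambda$ on an interval of values of $\xi$ that has length $2\lambda/\sigma$ and lies in $[-R-a-1,R+a+1]$. We may therefore take $c_0$ to be $n^{-4}$ times the standard normal density at $R+a+1$. □

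**Theorem 15.** *There is an absolute constant $C$ with the following property. For $\sigma$-smoothed lists and $\varepsilon\in(0,1/2)$, let $M=nd/(\sigma\varepsilon)$ in case (Q), and $M=e^{1/(k\sigma)^2}nd/(\sigma\varepsilon)$ in case (A). Suppose that the labels are order preserving along a linear score and have a $(\gamma,M^{-C})$-margin. Then from top-k labels one can find, in time $\mathrm{poly}(M,1/\gamma)$, a vector $w$ with $ER_k(w)\le R_k^*+\varepsilon$.*

*Proof.* Let $T$ be a sufficiently large fixed power of $M$, and put $\lambda=1/T$ and $r=c_0\sigma^2/2$. Choose $2\le B=O(\sqrt{d+\log(T/c_0)})$ with $P(\|z\|>B)\le c_0\lambda/8$. Choose $C$ so that $M^{-C}\le c_0\lambda/8$. For orthonormal $v,v'$, smoothing gives

$$P(|v\cdot z|\le\lambda)\le\lambda/\sigma,\qquad P(|v\cdot z|\le\lambda,\ |v'\cdot z|\le r)\le\lambda r/\sigma^2. \tag{7}$$

Given $f$, the procedure $\Pi$ starts from $w_0=0$ and makes $T$ steps. Let $v_i$ be the direction of $w_i$, chosen arbitrarily if $w_i=0$. Put

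$$\rho_i=\mathbf 1\{|v_i\cdot z|\le\lambda,\ \|z\|\le B\},\qquad H_i=E[\rho_ifz]/\lambda.$$

Add to $w_i$ an estimate of $H_i$ that is accurate within $\lambda$. By (7), $\|H_i\|\le B/\sigma$ and $|v_i\cdot H_i|\le\lambda/\sigma$. Thus $\|w_i\|\le2BT/\sigma$, and each step increases $\|w_i\|^2$ by at most $9B^2/\sigma^2$. The average of $w^*\cdot H_i$ is therefore at most $3B/(\sigma\sqrt T)+\lambda$.

Apply Proposition 4 with the probes $\rho_i$, the norm $2\|z\|/B$, and $\delta=2\lambda^2/B$. Here $\omega$ consists of the whole list and the chosen positions.

Write $w^*=v_i\cos\theta_i+v'\sin\theta_i$, with $v'\perp v_i$ and $\theta_i\in[0,\pi]$. By Proposition 14 and (7), with probability at least $c_0\lambda/4$ we have $\rho_i=1$, $|v'\cdot z|>r$, $\Gamma\ge\gamma$, and a contender in the pair. On this event $|m|\ge\gamma$ and $|w^*\cdot z|\ge r\sin\theta_i-\lambda$. Hence (1) gives

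$$w^*\cdot H_i\ge\frac{c_0}{32B}(r\sin\theta_i-\lambda)_+^2-\lambda.$$

By the choice of $T$, some iterate has $\sin\theta_i\le\varepsilon\sigma/(16Bn^2)$. One of $\pm v_i$ is within $2\sin\theta_i$ of $w^*$. It misorders a pair only if $\|z\|>B$ or $|w^*\cdot z|\le2B\sin\theta_i$, which has probability at most $\varepsilon/(4n^2)$. Its excess risk is thus at most $\varepsilon/4$. Select among the $2T$ vectors $\pm v_i$ by their top-k loss on a fresh sample. □

In [25], a smaller $k$ weakens the condition needed on the labels. Theorem 15 shows a computational benefit of a larger $k$. In every direction, a long prefix contains two nearly tied objects, and their comparison corrects the current scoring function.

## 5 Lower bounds

We now show that this benefit of a larger $k$ is real, and that order preservation is essential.

A statistical query (SQ) algorithm [17] receives expectations of $[-1,1]$-valued functions of an example, within a tolerance $\tau$. We use a standard argument [24].

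**Proposition 16.** *Let $P_w=(1+\phi_w)P_0$ for $w\in\mathcal W$, with $\|\phi_w\|^2\le C_0$ and $|\langle\phi_w,\phi_{w'}\rangle|\le\tau^2/2$ in $L^2(P_0)$ for $w\ne w'$. Suppose that no ranker has excess risk at most $2\varepsilon$ under two of these distributions. If $|\mathcal W|>4C_0q/\tau^2+2$, no algorithm with $q$ queries of tolerance $\tau$ has expected excess risk at most $\varepsilon$ under all of them.*

*Proof.* Suppose that a query deviates from its $P_0$-mean by more than $\tau$ under $J$ of the distributions. Summing the corresponding $\phi_w$ with signs gives $J^2\tau^2\le JC_0+J^2\tau^2/2$. Hence $J\le2C_0/\tau^2$.

Fix the algorithm's randomness. The $P_0$-means are valid answers for all but $2C_0q/\tau^2$ of the distributions. The resulting output has excess risk above $2\varepsilon$ for all but one of these. This happens for more than half of $\mathcal W$, and averaging completes the proof. □

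The first construction embeds a hard family of conjunctions, in the manner of [11, 23], into a list.

**Theorem 17.** *For every $c\in(0,1)$ and $C>0$, there is $\varepsilon>0$ with the following property. Let $\sigma$ be sufficiently small and $k\le\sigma^{-1+c}$. No SQ algorithm with $\sigma^{-C}$ queries of tolerance $\sigma^C$ attains expected excess risk $\varepsilon$ on all $\sigma$-smoothed problems with $n=k+1$, $d\le1/\sigma+2$, labels order preserving along a linear score, and $\Gamma\ge1/4$.*

*Proof.* Fix an integer $r>\max(40,9C/c)$. Put $N=\lfloor1/(k\sigma)\rfloor$ and $\lambda=1/(2k\sqrt{N+1})$. For uniform $z\in\{\pm1\}^N$, take the base list

$$\bar x_1=(0,\lambda z,\lambda),\qquad\bar x_2=0,\qquad\bar x_j=(-(j-2)/k,0,0)\quad(j\ge3).$$

For an $r$-element set $S$, let $w^*$ be proportional to $(1,-\mathbf 1_S,r-1)$. Let $\chi_S$ indicate that $z_i=1$ for all $i\in S$. The base order is $2,1,3,\dots$ if $\chi_S=1$, and $1,2,3,\dots$ otherwise.

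Before normalization, all score gaps are at least $\lambda$. Smoothing therefore changes the order with probability at most $2ne^{-\Omega(N/r^2)}$, which is smaller than every power of $\sigma$. On that event use the noiseless label. Otherwise use the order $1,2,3,\dots$ with probability $(1+m_S)/2$, and $2,1,3,\dots$ with the remaining probability, where

$$m_S=\tfrac13-\tfrac23h_S,\qquad h_S=2^{-r}\sum_{T\subseteq S,\ |T|>r/3}\ \prod_{i\in T}z_i.$$

Hoeffding's inequality gives $|h_S-\chi_S|\le e^{-r/18}\le1/8$. So $m_S$ has the correct sign and $|m_S|\ge1/4$. The labels are order preserving with $\Gamma\ge1/4$, and both properties survive averaging over $z$ given the perturbed list.

A greedy choice gives $\Omega_r(N^{r/3})$ sets $S$ with pairwise intersections of size at most $r/3$. Their functions $h_S$ are orthogonal. Reveal $z$ to the queries, absorb the rare change of order into half of the tolerance, and let $P_0$ use $1/3$ in place of $m_S$. The functions $\phi_S$ are then orthogonal and bounded by $1$.

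Let $\psi(z)$ be the probability that a given ranker does not put object 1 first. Excess risk at most $2\varepsilon$ implies $E|\psi-\chi_S|\le8\varepsilon+o(1)$. Distinct sets have $E|\chi_S-\chi_{S'}|\ge2^{-r}$. So for $\varepsilon=2^{-r}/20$, no ranker serves two sets. Since $cr/3>3C$, Proposition 16 applies. □

The last result concerns standard Gaussian objects, which fall under case (Q) of Theorem 15. A related hardness result for multiclass label noise is given in [16].

**Theorem 18.** *Fix $n\ge3$, $1\le k\le n$ and $C>0$. There is $\gamma>0$ with the following property for all large $d$. No SQ algorithm with $d^C$ queries of tolerance $d^{-C}$ attains expected excess risk $\gamma/20$ on all problems with i.i.d. standard Gaussian objects and $\Gamma\ge\gamma$ for some linear score.*

*Proof.* Fix a degree $r$ with $(r+1)/4>2C$, and let $A$ be the number of prefixes. Let $K_a\subset\mathbb R^n$ be the open cone of score vectors whose unique sorted prefix is $a$. It is defined by $n-1\ge2$ linearly independent inequalities.

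We first show that a polynomial $q$ that is nonnegative on $K_a$ and nonpositive outside it is zero. This is the argument of Minsky and Papert [21]. If $q\ne0$, it changes sign across a generic point of a facet. The linear form of that facet therefore divides $q$ to an odd power. But then $q$ also changes sign across the same hyperplane away from the closure of $K_a$, which is impossible.

Let $\mathcal B$ be the convex cone of bounded measurable functions $u:\mathbb R^n\to\mathbb R^A$ such that $\sum_au_a=0$ and $u_a$ is a largest coordinate on $K_a$. Let $\mathcal V$ be the space of tuples $(q_a)$ of polynomials of degree at most $r$ with $\sum_aq_a=0$. Map $u$ to the functional $q\mapsto E\sum_au_aq_a$ on $\mathcal V$, using the standard Gaussian measure.

We claim that $\mathcal B$ maps onto the dual of $\mathcal V$. Otherwise some nonzero $q$ has $E\sum_au_aq_a\ge0$ for all $u\in\mathcal B$. Test this on $u=\mathbf 1_Z(\mathbf 1/A-e_a)$, for sets $Z$ disjoint from $K_a$. It follows that $q_a\le0$ outside $K_a$, for every $a$. Since the coordinates sum to zero, $q_a\ge0$ on $K_a$. Thus $q=0$, which proves the claim.

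Let $u^0=e_a-\mathbf 1/A$ on $K_a$, and choose $u\in\mathcal B$ whose image is opposite to that of $u^0$. For small $\gamma>0$,

$$p=\mathbf 1/A+\gamma(u^0+u)$$

is a probability vector with margin at least $\gamma$. Each $p_a-1/A$ is orthogonal to all polynomials of degree at most $r$.

For a unit vector $w$, draw the prefix from $p(w\cdot x_1,\dots,w\cdot x_n)$ and complete it uniformly. Let $P_0$ have uniform labels. The Hermite expansion gives

$$|\langle\phi_w,\phi_{w'}\rangle|\le A^2|w\cdot w'|^{r+1}.$$

Random selection gives $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products have absolute value at most $d^{-1/4}$.

A ranker with excess risk at most $\gamma/10$ returns the sorted prefix with probability at least $0.9$. Two of these vectors agree on the best object with probability $1/n+o(1)$. So no ranker serves two of them, and Proposition 16 applies. □

## 6 Conclusion

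We have studied top-k consistency for a single linear scoring function, under order preserving labels that have a margin on all but an inverse polynomial fraction of lists. The Bayes risk can be approached in polynomial time for independent $b$-bit objects with any distribution, and for smoothed objects that are independent given a query. For arbitrary smoothed lists, a depth $k$ of about $1/\sigma$ is sufficient, and the exponent is optimal for SQ algorithms. Order preservation, introduced in [25] as a statistical condition, is also what makes the Gaussian problem tractable for such algorithms.

Two questions remain. The polynomial in Theorem 13 has a large degree, and a practical algorithm with the same guarantee is not known to us. It is also open whether Theorem 13 extends to mixtures of polynomially many unobserved query types without smoothing. The hardness results of [9, 22] for halfspaces do not appear to settle that case.

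## References

[1] P. Awasthi, M.-F. Balcan, N. Haghtalab, and R. Urner. Efficient learning of linear separators under bounded noise. In *COLT*, 2015.

[2] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[4] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

[5] W. Chen, T.-Y. Liu, and Z. Ma. Two-layer generalization analysis for ranking using Rademacher average. In *NIPS*, 2010.

[6] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

[7] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

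[8] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Efficiently learning halfspaces with Tsybakov noise. In *STOC*, 2021.

[9] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

[10] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In *COLT*, 2020.

[11] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *COLT*, 2011.

[12] P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51, 1984.

[13] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Linear label ranking with bounded noise. In *NeurIPS*, 2022.

[14] L. Ge, B. Juba, and Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

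[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[16] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. In *ICML*, 2025.

[17] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

[18] P. Long and R. Servedio. Martingale boosting. In *COLT*, 2005.

[19] P. Long and R. Servedio. Boosting the area under the ROC curve. In *NIPS*, 2007.

[20] C. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3, 1975.

[21] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[22] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

[23] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

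[24] B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. In *ALT*, 2009.

[25] F. Xia, T.-Y. Liu, and H. Li. Top-k consistency of learning to rank methods. Technical report, 2009. Conference version: Statistical consistency of top-k ranking, *NIPS*, 2009.
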